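# Robust Markowitz portfolio selection under convex constraints: when one worst case suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time portfolio selection when the drift is a known constant, the covariance matrix moves arbitrarily in a compact set of positive definite matrices, and the amounts invested lie in a closed convex set. The robust Markowitz problem takes one worst case for the mean and another for the variance. We ask when the two can be merged, and answer with a tangency condition on the one-period efficient frontiers. It holds for every constraint set if the ambiguity set is convex, and for every ambiguity set if the constraint set is a cone. Under this condition, every strategy is matched or improved, for all convex losses at once, by a strategy with a single worst-case law and a prior-independent mean. The robust efficient frontier is then that of a scalar control problem without ambiguity, and is dual to the min-max mean-variance problem. The condition is necessary for the improvement to be possible on all horizons. For one asset with positive drift, uncertain volatility and holdings between two positive bounds, no minimizer of the Markowitz Lagrangian is a function of time and wealth. Priors are taken in the weak formulation, and strategies are constructed with medial limits, which exist under the continuum hypothesis.

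## 1 Introduction

In the portfolio problem of Markowitz [16], an investor maximizes expected wealth subject to a bound on its variance. The continuous-time version was solved by linear-quadratic methods in [26], and extended to short-sale and bankruptcy constraints in [15] and [2].

When the model is ambiguous, the problem has two robust versions. The *robust Markowitz problem* maximizes the worst-case mean subject to a bound on the worst-case variance, so that it delivers two separate guarantees. The *robust mean-variance problem* optimizes the worst case of a fixed combination of mean and variance, and is an ordinary zero-sum game. Robust portfolios in one period are studied for instance in [8] and [10]. In one period, covariance ambiguity does not affect the mean, and the two versions agree. In continuous time it does affect the mean, because future positions depend on past fluctuations of wealth.

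Ismail and Pham [12] formulate both problems for an ambiguous covariance matrix and a closed convex constraint set $A$, and point out that the two worst cases need not coincide. For $A=\mathbb R^d$, under a concavity assumption, they solve the game. Their optimal feedback is affine in wealth, so its mean happens to be the same under all priors, and from this they deduce the robust efficient frontier. Pham, Wei and Zhou [22] extend the unconstrained game to drift ambiguity.

Robust problems with a single utility function are treated in [5], and with constraints in [17] and [19]. Schied [23] obtains a worst case common to all utility functions in complete markets with dominated priors that admit a least favorable measure. To our knowledge, the dynamic robust Markowitz problem has not been solved under general convex constraints. Position limits make feedbacks nonlinear, and the argument of [12] then stops.

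In this paper, we ask whether the prior-independent mean of [12] is an accident of linearity, or whether the investor can always obtain it at no cost. The answer depends on the one-period variance frontiers, one for each covariance matrix. We introduce a tangency condition **(TC)**: every line supporting their upper envelope supports one of them. The concavity assumption of [12] implies **(TC)** for every $A$. In the setting of Section 2 (known drift, priors in the weak formulation, existence of a medial limit), we prove the following.

- Under **(TC)**, every strategy can be replaced by one that is at least as good for all convex losses, and whose worst-case losses are all expectations under one law. Its mean is prior-independent (Theorem 3.1).
- Under **(TC)**, the two robust problems are dual to each other and reduce to a control problem with one state, one Brownian motion and no ambiguity (Theorem 4.1).
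- The first statement holds for all horizons only if **(TC)** holds. When $0\in A$, duality for all horizons and risk aversions is equivalent to the part of **(TC)** concerning lines of positive slope (Theorem 5.1).
- Feedback controls do not suffice. For one asset with positive drift, uncertain volatility and holdings between two positive bounds, no minimizer of the Markowitz Lagrangian is a function of time and wealth (Theorem 6.1).

Our strategies carry a probability measure as state variable. Unlike the law of wealth used in [12], this measure is computed from observed prices and does not involve the prior. It describes a population of fictitious investors whose variance is topped up to a prescribed level by artificial noise. The real investor holds their average portfolio.

The construction combines three classical ideas: convex comparison of volatilities [9], [11], Rao–Blackwell averaging [3], and Markovian projection of a policy [6]. The worst-case priors come from an adjoint process, in the spirit of convex duality for constrained portfolios [4]. Our use of medial limits follows [20], [21] and [1].

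Section 2 sets up the problems and the tangency condition. Section 3 develops the scalar reduction, and Section 4 derives the frontier. Section 5 proves necessity, and Section 6 treats feedback strategies. The appendix contains the facts on medial limits.

## 2 Problem formulation

The market has a risk-free asset equal to one and $d$ risky assets with known drift $b\in\mathbb R^d$. Let $\Omega$ be the space of continuous paths $[0,T]\to\mathbb R^d$ starting at $0$, with canonical process $B$ and filtration $(\mathcal F_t)$. Prices follow $dS_t=\mathrm{diag}(S_t)(b\,dt+dB_t)$.

Let $\Gamma$ be a nonempty compact set of positive definite matrices. The set of priors $\mathcal P$ consists of all laws under which $B$ is a martingale with
$$d\langle B\rangle_t=\Sigma_t\,dt,\qquad \Sigma_t\in\Gamma .$$
Quadratic variation can be computed pathwise [13], so we fix one predictable $\Gamma$-valued process $(\Sigma_t)$ that serves for all priors. The set $\mathcal P$ is convex even if $\Gamma$ is not. This is the weak formulation, as in [22], and $\mathcal P$ contains the law of $B$ under each prior of [12].

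*We assume throughout that a medial limit exists* (see the appendix). This follows from the continuum hypothesis, which [12] also assumes in order to aggregate wealth processes.

Let $A\subset\mathbb R^d$ be nonempty, closed and convex. A strategy $\alpha\in\mathcal A$ is an $A$-valued process, measurable for the universal completion of the predictable $\sigma$-field, with $\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\int_0^T|\alpha_t|^2dt<\infty$. Under each prior, its wealth is
$$X^\alpha_t=x_0+\int_0^t\alpha_s^\top(b\,ds+dB_s).$$
We set
$$\mathcal E(\alpha)=\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[X_T^\alpha],\qquad \mathcal R(\alpha)=\sup_{\mathbb P\in\mathcal P}\mathrm{Var}_{\mathbb P}(X^\alpha_T).$$
The robust Markowitz problem and its Lagrangian are, for $\vartheta\ge0$ and $\lambda>0$,
$$U_0(\vartheta)=\sup\{\mathcal E(\alpha):\mathcal R(\alpha)\le\vartheta\},\qquad \bar V_0(\lambda)=\inf_{\alpha\in\mathcal A}\big[\lambda\mathcal R(\alpha)-\mathcal E(\alpha)\big].\tag{2.1}$$
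The robust mean-variance problem is
$$V_0(\lambda)=\inf_{\alpha\in\mathcal A}\sup_{\mathbb P\in\mathcal P}J(\alpha,\mathbb P),\qquad J(\alpha,\mathbb P)=\lambda\mathrm{Var}_{\mathbb P}(X_T^\alpha)-\mathbb E_{\mathbb P}[X_T^\alpha].\tag{2.2}$$
Clearly $V_0\le\bar V_0$.

A *convex loss* is a proper lower semicontinuous convex function $\varphi:\mathbb R\to(-\infty,\infty]$. Every convex loss is an increasing limit of Lipschitz convex functions. Its worst-case value is
$$\mathcal L_\alpha(\varphi)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\varphi(X_T^\alpha)].$$

The one-period frontiers and their envelope are
$$g_\Sigma(m)=\min\{|\Sigma^{1/2}a|:\ a\in A,\ a^\top b=m\},\qquad g(m)=\max_{\Sigma\in\Gamma}g_\Sigma(m),\tag{2.3}$$
with $\min\emptyset=\infty$. They are convex and lower semicontinuous in $m$, with a common domain. The maximum is attained because $g_\Sigma(m)$ is upper semicontinuous in $\Sigma$. For $m$ in the domain, the minimizer $\hat a(m,\Sigma)$ is unique and continuous in $\Sigma$.

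For $p\in\mathbb R$, define
$$H_-(p)=\max_{\Sigma\in\Gamma}\min_m\big[pm+g_\Sigma(m)^2\big]\ \le\ H_+(p)=\min_m\big[pm+g(m)^2\big].$$
The function $H_+$ is finite and concave, hence continuous. Our tangency condition is

**(TC)** $\quad H_-(p)=H_+(p)$ for all $p\in\mathbb R$.

It says that the line $m\mapsto H_+(p)-pm$, which supports $g^2$, also supports some $g_\Sigma^2$.

We use the min-max theorem [7] in the following form. If a real function is convex in $x$ on a convex set, and concave and continuous in $y$ on a compact convex set, then $\inf_x\max_y=\max_y\inf_x$.

**Example 1 (convex or concave ambiguity).** Suppose that each matrix in the convex hull of $\Gamma$ is dominated, in the semidefinite order, by a matrix in $\Gamma$. This holds if $\Gamma$ is convex. It also holds if $\Gamma$ is the image of a convex set by a midpoint concave map, as in [12]: take dyadic combinations and use compactness.

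For every nonempty closed convex $A'$, the min-max theorem on the convex hull of $\Gamma$ gives
$$\max_{\Sigma\in\Gamma}\min_{a\in A'}\big[p\,a^\top b+a^\top\Sigma a\big]=\min_{a\in A'}\max_{\Sigma\in\Gamma}\big[p\,a^\top b+a^\top\Sigma a\big].\tag{2.4}$$
For $A'=A$, the left side is $H_-(p)$ and the right side is at least $H_+(p)$. So **(TC)** holds for every $A$.

**Example 2 (cone constraints).** Let $A$ be a cone and $\Gamma$ be arbitrary. The functions $g_\Sigma$ are positively homogeneous, so a matrix maximizing $g_\Sigma(1)$ satisfies $g_\Sigma=g$ on $[0,\infty)$. For $p\le0$ the minima defining $H_\pm(p)$ are attained on this half-line, whence $H_-(p)=H_+(p)$. The case $p\geq0$ is symmetric, and **(TC)** holds.

**Example 3 (crossing frontiers).** Let $b=(1,1)$, $A=[0,1]\times[0,\infty)$ and $\Gamma=\{\mathrm{diag}(1,7),\mathrm{diag}(4,4)\}$. At $m=2$, both functions $g_\Sigma^2$ equal $8$, with derivatives $14$ and $8$. For $-14<p<-8$, the point $m=2$ minimizes $pm+g(m)^2$, but minimizes neither of the functions $pm+g_\Sigma(m)^2$. Hence $H_-(p)<H_+(p)$.

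## 3 Scalar reduction approach

Let $\beta$ be a one-dimensional Brownian motion on a separate probability space, endowed with its augmented natural filtration. Expectation on this space is denoted by $\mathbb E$. Consider the closed convex set
$$G=\{(m,z)\in\mathbb R^2:\ z\ge g(m)\}.$$
With $\bar R=\max_{\Sigma\in\Gamma}b^\top\Sigma^{-1}b$, the Cauchy–Schwarz inequality gives $m^2\le\bar Rz^2$ on $G$.

A *control* is a predictable $G$-valued process $(m_t,z_t)$ with $\mathbb E\int_0^Tz_t^2dt<\infty$. Its state is
$$\xi_t=x_0+\int_0^tm_s\,ds+\int_0^tz_s\,d\beta_s.\tag{3.1}$$
Let $\mathcal K\subset L^2$ be the set of terminal values $\xi=\xi_T$ of all controls.

**Lemma 3.1.** *The set $\mathcal K$ is nonempty, convex and closed. For every control and every $c\in\mathbb R$,*
$$(x_0-c)^2+\frac12\mathbb E\int_0^Tz_t^2dt\le e^{2\bar RT}\,\mathbb E[(\xi-c)^2].\tag{3.2}$$

**Proof.** Apply Itô's formula to $e^{2\bar Rt}(\xi_t-c)^2$, and use $2|(\xi_t-c)m_t|\le2\bar R(\xi_t-c)^2+z_t^2/2$. This gives (3.2).

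The controls form a nonempty closed convex subset of a Hilbert space, and $\xi$ is a continuous affine function of the control. If $\xi^n\in\mathcal K$ converges to $\xi$, the corresponding controls are bounded by (3.2). Any weak limit point of them is a control with terminal value $\xi$. $\square$

### 3.1 From controls to strategies

Condition **(TC)** is not needed in this subsection. Call a control *elementary* if it takes finitely many values $(m_j,z_j)\in G$ and, for a deterministic grid $0=t_0<\dots<t_N=T$, is constant on each $(t_k,t_{k+1}]$ with a value known at $t_k$.

Fix such a control and put $h_k=t_{k+1}-t_k$. Let $\mu_k$ be the law of $\xi_{t_k}$. Let $\pi_k(j|x)$ be a Borel kernel giving the conditional probability that the $j$-th value is used on $(t_k,t_{k+1}]$, given $\xi_{t_k}=x$. Writing $\mathcal N(y,v)$ for the Gaussian law with mean $y$ and variance $v\ge0$, we have
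$$\mu_{k+1}=\sum_j\int\mathcal N\big(x+m_jh_k,\ z_j^2h_k\big)\,\pi_k(j|x)\,\mu_k(dx).\tag{3.3}$$

In the market, consider the bounded portfolios $a^j_t=\hat a(m_j,\Sigma_t)$, and set
$$M_k^j=\int_{t_k}^{t_{k+1}}(a_t^j)^\top dB_t,\qquad Q_k^j=\int_{t_k}^{t_{k+1}}(a^j_t)^\top\Sigma_ta_t^j\,dt\ \le\ z_j^2h_k.$$
We take versions of $M^j_k$ common to all priors (Remark A.1). Define random probability measures by $\nu_0=\delta_{x_0}$ and
$$\nu_{k+1}=\sum_j\int\mathcal N\big(x+m_jh_k+M_k^j,\ z_j^2h_k-Q_k^j\big)\,\pi_k(j|x)\,\nu_k(dx).\tag{3.4}$$
The associated strategy is
$$\alpha_t=\sum_jw_k^j\,a_t^j\quad\text{for }t\in(t_k,t_{k+1}],\qquad w_k^j=\int\pi_k(j|x)\,\nu_k(dx).\tag{3.5}$$
It is $A$-valued because $A$ is convex.

**Lemma 3.2.** *Under every prior $\mathbb P$, the strategy (3.5) satisfies*
$$X^\alpha_{t_k}=\int x\,\nu_k(dx)\quad\text{a.s.},\qquad \mathbb E_{\mathbb P}[\nu_k]=\mu_k,\qquad k=0,\dots,N.$$
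*Consequently $\mathcal L_\alpha(\varphi)\le\mathbb E[\varphi(\xi)]$ for every convex loss $\varphi$, and*
$$\mathbb E_{\mathbb P}\int_0^T|\alpha_t|^2dt\le C\,\mathbb E\int_0^Tz_t^2dt,\tag{3.6}$$
*where $C$ depends only on $\Gamma$.*

**Proof.** By (3.4), the barycenters of $\nu_{k+1}$ and $\nu_k$ differ by $\sum_jw_k^j(m_jh_k+M_k^j)$. This equals $X^\alpha_{t_{k+1}}-X^\alpha_{t_k}$, which proves the first identity.

The Fourier transform of $\nu_{k+1}$ at $u\in\mathbb R$ is
$$\sum_j\Big(\int e^{iux}\pi_k(j|x)\nu_k(dx)\Big)\,e^{ium_jh_k-u^2z_j^2h_k/2}\;e^{iuM_k^j+u^2Q_k^j/2}.$$
The first factor is known at time $t_k$. The last is the terminal value of a bounded exponential martingale started from $1$ at $t_k$, so its conditional expectation given $\mathcal F_{t_k}$ is $1$. Thus $\mathbb E_{\mathbb P}[\nu_k]$ obeys the recursion (3.3), and equals $\mu_k$.

Jensen's inequality now gives
$$\mathbb E_{\mathbb P}[\varphi(X_T^\alpha)]\le\mathbb E_{\mathbb P}\int\varphi\,d\nu_N=\mathbb E[\varphi(\xi)].$$
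Finally, $|\alpha_t|^2\le\sum_jw_k^j|a_t^j|^2\le C\sum_jw_k^jz_j^2$, and the last sum has expectation $\mathbb E[z_t^2]$. $\square$

**Proposition 3.1.** *For every $\xi\in\mathcal K$ there is $\alpha\in\mathcal A$ such that $\mathcal L_\alpha(\varphi)\le\mathbb E[\varphi(\xi)]$ for all convex losses $\varphi$. In particular, for all $\mathbb P\in\mathcal P$,*
$$\mathbb E_{\mathbb P}[X_T^\alpha]=\mathbb E[\xi],\qquad \mathrm{Var}_{\mathbb P}(X_T^\alpha)\le\mathrm{Var}(\xi).\tag{3.7}$$

**Proof.** Approximate the control of $\xi$ in $L^2$ by finitely valued step processes, and project these onto $G$. We obtain elementary controls whose terminal values $\xi^n$ converge to $\xi$ in $L^2$. By (3.6), the associated strategies $\alpha^n$ are bounded in $L^2(dt\otimes\mathbb P)$, uniformly in $n$ and $\mathbb P$.

Lemma A.1 provides one process $\alpha$ that lies, for every $\mathbb P$ and $n_0$, in the closed convex hull of $\{\alpha^n:n\ge n_0\}$ in $L^2(dt\otimes\mathbb P)$. Projecting it onto $A$ changes it only on a set that is null for each prior, so we may take $\alpha\in\mathcal A$.

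For Lipschitz convex $\varphi$, the map $\alpha\mapsto\mathbb E_{\mathbb P}[\varphi(X_T^\alpha)]$ is convex and continuous. Hence
$$\mathbb E_{\mathbb P}[\varphi(X_T^\alpha)]\le\limsup_n\mathbb E[\varphi(\xi^n)]=\mathbb E[\varphi(\xi)].$$
Monotone convergence extends this to all convex losses. The choices $\varphi(x)=\pm x$ and $\varphi(x)=x^2$ give (3.7). $\square$

**Remark 3.1** (Financial interpretation). The measure $\nu_k$ is the wealth distribution of fictitious investors. Each earns the actual return of his portfolio, plus an independent shock that brings his variance up to the budget $z_j^2h_k$. Seen from time $0$, such an investor cannot tell the priors apart. The real investor holds the population's average portfolio, in which the shocks cancel.

In Example 1, identity (2.4) for $A'=\{a\in A:a^\top b=m_j\}$ gives a constant portfolio $a^j\in A'$ with $|\Sigma^{1/2}a^j|\le g(m_j)$ for all $\Sigma\in\Gamma$. It can replace $a_t^j$. The strategy (3.5) is then piecewise constant, uses only increments of $B$ and realized covariances, and requires no medial limit.

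### 3.2 From controls to priors

The tangency condition enters through the following static lemma.

**Lemma 3.3.** *Assume* **(TC)**. *Let $(m^*,z^*)$ minimize $pm+qz$ over $G$, for some $(p,q)\in\mathbb R^2$. Then there are $\Sigma\in\Gamma$ and $e\in\mathbb R^d$, $|e|\le1$, such that*
$$p\,a^\top b+q\,e^\top\Sigma^{1/2}a\ \ge\ pm^*+qz^*\qquad\text{for all }a\in A.\tag{3.8}$$
*If $p\le0$, it suffices to assume $H_-=H_+$ on $(-\infty,0]$.*

**Proof.** Since $z$ is unbounded above on $G$, we have $q\ge0$. If $q=0$, any $(\Sigma,e)$ will do. Otherwise we normalize to $q=1$, so that $z^*=g(m^*)$ and $g(m)\ge z^*-p(m-m^*)$ for all $m$. It is enough to find $\Sigma\in\Gamma$ with
$$g_\Sigma(m)\ge z^*-p(m-m^*)\qquad\text{for all }m.\tag{3.9}$$
Indeed, (3.9) says that $\inf_{a\in A}\max_{|e|\le1}[p\,a^\top b+e^\top\Sigma^{1/2}a]\ge pm^*+z^*$, and the min-max theorem yields $e$.

*Case $z^*>0$.* We have
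$$g(m)^2\ge (z^*)^2+2z^*(g(m)-z^*)\ge(z^*)^2-2z^*p(m-m^*),$$
with equality at $m^*$. Since $H_-(2z^*p)=H_+(2z^*p)$, some $\Sigma$ satisfies $g_\Sigma(m)^2\ge(z^*)^2-2z^*p(m-m^*)$ for all $m$.

Fix $m$ in the domain and apply this at $m^*+\varepsilon(m-m^*)$, with $0<\varepsilon<1$. By convexity and $g_\Sigma(m^*)\le z^*$,
$$\big(z^*+\varepsilon(g_\Sigma(m)-z^*)\big)^2\ge(z^*)^2-2\varepsilon z^*p(m-m^*).$$
Comparing first-order terms as $\varepsilon\downarrow0$ gives (3.9).

*Case $z^*=0$.* Here $0\in A$ and $m^*=0$. By symmetry suppose $p\le0$, so that only $m>0$ matters in (3.9). Choose $\Sigma_n$ with $g_{\Sigma_n}(1/n)=g(1/n)\ge|p|/n$. As $g_{\Sigma_n}$ is convex and vanishes at $0$, we get $g_{\Sigma_n}(m)\ge|p|m$ for $m\ge1/n$. By upper semicontinuity, any limit point of $(\Sigma_n)$ satisfies (3.9). $\square$

For $\eta\in L^2$, write its martingale of conditional expectations as $p_t=p_0+\int_0^tq_s\,d\beta_s$. For every control,
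$$\mathbb E[\eta\xi]=p_0x_0+\mathbb E\int_0^T(p_tm_t+q_tz_t)\,dt.\tag{3.10}$$

**Proposition 3.2.** *Suppose that $\xi^*$, with control $(m^*,z^*)$, minimizes $\mathbb E[\eta\xi]$ over $\mathcal K$.*

*(i) Almost everywhere, $(m_t^*,z_t^*)$ minimizes $p_tm+q_tz$ over $G$. In particular $q_t\ge0$.*

*(ii) Assume* **(TC)**. *An extension of the probability space carries a process $\tilde B$, with law $\mathbb P^*\in\mathcal P$, such that*
$$\mathbb E[\eta\tilde X^\alpha]\ge\mathbb E[\eta\xi^*]\qquad\text{for all }\alpha\in\mathcal A.$$
*Here $\tilde X^\alpha=x_0+\int_0^T\alpha_t(\tilde B)^\top(b\,dt+d\tilde B_t)$ has the law of $X_T^\alpha$ under $\mathbb P^*$. If $\eta\le0$, it suffices to assume $H_-=H_+$ on $(-\infty,0]$.*

**Proof.** (i) Otherwise, some point of a countable dense subset of $G$ does strictly better on a predictable set of positive measure. Using that point on this set lowers (3.10).

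(ii) By (i) and Lemma 3.3, we can choose $(\tilde\Sigma_t,e_t)$ satisfying (3.8) for $(p_t,q_t,m_t^*,z_t^*)$ almost everywhere. Relation (3.8) is closed and $(\Sigma,e)$ ranges over a compact set, so a Borel selection makes this choice predictable.

Take an independent $d$-dimensional Brownian motion $W'$, and set
$$dW_t=e_t\,d\beta_t+(I-e_te_t^\top)^{1/2}dW_t',\qquad d\tilde B_t=\tilde\Sigma_t^{1/2}dW_t.$$
Then $W$ is a Brownian motion with $d\langle W,\beta\rangle_t=e_tdt$, and the law of $\tilde B$ is a prior. Writing $\alpha_t$ for $\alpha_t(\tilde B)$, we have
$$\mathbb E[\eta\tilde X^\alpha]=p_0x_0+\mathbb E\int_0^T\big(p_t\,\alpha_t^\top b+q_t\,e_t^\top\tilde\Sigma_t^{1/2}\alpha_t\big)dt.$$
By (3.8) and (3.10), this is at least $\mathbb E[\eta\xi^*]$. If $\eta\le0$, then $p_t\le0$ and the last assertion of Lemma 3.3 applies. $\square$

### 3.3 A single worst-case law

We now combine the two constructions.

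**Theorem 3.1.** *Assume* **(TC)**. *For every $\alpha\in\mathcal A$ there exist $\alpha^\circ\in\mathcal A$ and $\xi\in\mathcal K$ such that*
$$\mathcal L_{\alpha^\circ}(\varphi)=\mathbb E[\varphi(\xi)]\le\mathcal L_\alpha(\varphi)\qquad\text{for all convex losses }\varphi.\tag{3.11}$$
*In particular, $X_T^{\alpha^\circ}$ has the same mean under all priors.*

**Proof.** Let $\Phi$ be the set of convex functions with Lipschitz derivative and $\liminf_{|x|\to\infty}\varphi(x)/x^2>0$. It is stable under convex combinations.

*Step 1: one loss.* For $\varphi\in\Phi$, the functional $\mathbb E[\varphi(\xi)]$ is convex, continuous and coercive on $L^2$. It therefore has a minimizer $\xi^*$ on $\mathcal K$, which also minimizes $\mathbb E[\eta\xi]$ for $\eta=\varphi'(\xi^*)$. Since $\varphi(\tilde X^\alpha)\ge\varphi(\xi^*)+\eta(\tilde X^\alpha-\xi^*)$, Proposition 3.2 gives
$$\min_{\xi\in\mathcal K}\mathbb E[\varphi(\xi)]\le\mathcal L_\alpha(\varphi).\tag{3.12}$$

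*Step 2: all losses.* For $\varphi\in\Phi$ and $\varepsilon>0$, the set
$$\mathcal K(\varphi,\varepsilon)=\{\xi\in\mathcal K:\ \mathbb E[\varphi(\xi)]\le\mathcal L_\alpha(\varphi)+\varepsilon\}$$
is closed, convex and bounded, hence weakly compact. We check that these sets have the finite intersection property.

Given $\varphi_1,\dots,\varphi_n\in\Phi$, let $D$ be the set of $y\in\mathbb R^n$ for which some $\xi\in\mathcal K$ satisfies $\mathbb E[\varphi_i(\xi)]\le y_i$ for all $i$. It is convex and stable under increasing coordinates. If $(\mathcal L_\alpha(\varphi_i)+\varepsilon)_i\notin D$, separation gives a probability vector $w$ with
$$\sum_iw_i\mathbb E[\varphi_i(\xi)]\ge\sum_iw_i\mathcal L_\alpha(\varphi_i)+\varepsilon\ge\mathcal L_\alpha\Big(\sum_iw_i\varphi_i\Big)+\varepsilon\qquad\text{for all }\xi\in\mathcal K.$$
This contradicts (3.12). By compactness, some $\xi\in\mathcal K$ satisfies $\mathbb E[\varphi(\xi)]\le\mathcal L_\alpha(\varphi)$ for all $\varphi\in\Phi$.

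A Lipschitz convex function enters $\Phi$ after mollification and addition of $\varepsilon x^2$. Since $\mathcal L_\alpha(x^2)<\infty$, the inequality extends to Lipschitz convex functions, and then to all convex losses by monotone convergence. Thus
$$\mathcal K_\alpha=\{\xi\in\mathcal K:\ \mathbb E[\varphi(\xi)]\le\mathcal L_\alpha(\varphi)\text{ for all convex losses }\varphi\}$$
is nonempty. It is also closed and convex.

*Step 3: equality.* Let $\xi$ be the unique element of least norm in $\mathcal K_\alpha$, and let $\alpha^\circ$ be the strategy given by Proposition 3.1. Step 2, applied to $\alpha^\circ$, gives $\xi'\in\mathcal K$ with
$$\mathbb E[\varphi(\xi')]\le\mathcal L_{\alpha^\circ}(\varphi)\le\mathbb E[\varphi(\xi)]\le\mathcal L_\alpha(\varphi)$$
for all convex losses. Hence $\xi'\in\mathcal K_\alpha$ and $\|\xi'\|_2\le\|\xi\|_2$. Therefore $\xi'=\xi$, and (3.11) follows. $\square$

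**Remark 3.2.** By Theorem 3.1 and Proposition 3.1, under **(TC)**,
$$\inf\{\mathcal L_\alpha(\varphi):\ \mathcal L_\alpha(\varphi_i)\le c_i\ \forall i\}=\inf\{\mathbb E[\varphi(\xi)]:\ \xi\in\mathcal K,\ \mathbb E[\varphi_i(\xi)]\le c_i\ \forall i\}$$
for any convex losses $\varphi,\varphi_i$ and levels $c_i$. On the left each constraint has its own worst case, while on the right there is no ambiguity. This covers robust utility maximization under robust shortfall bounds, and the constraint $X_T^\alpha\geq0$ under all priors.

## 4 Robust efficient frontier

Put $F_\lambda(\xi)=\lambda\mathrm{Var}(\xi)-\mathbb E[\xi]$. Taking $c=\mathbb E[\xi]$ in (3.2) gives
$$|\mathbb E[\xi]-x_0|^2\le e^{2\bar RT}\,\mathrm{Var}(\xi),\qquad\xi\in\mathcal K.\tag{4.1}$$
So the continuous convex functional $F_\lambda$ is coercive on $\mathcal K$, and has a minimizer $\xi^\lambda$ there.

**Theorem 4.1.** *Assume* **(TC)**.

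*(i) For every $\lambda>0$,*
$$V_0(\lambda)=\bar V_0(\lambda)=\min_{\xi\in\mathcal K}\big[\lambda\mathrm{Var}(\xi)-\mathbb E[\xi]\big].$$
*Both $V_0$ and $\bar V_0$ are attained by one strategy $\alpha^\lambda$ with prior-independent mean. There is a prior $\mathbb P^\lambda$ such that $(\alpha^\lambda,\mathbb P^\lambda)$ is a saddle point of $J$.*

*(ii) The constraint $\mathcal R(\alpha)\le\vartheta$ is feasible if and only if some $\xi\in\mathcal K$ has $\mathrm{Var}(\xi)\le\vartheta$. In that case*
$$U_0(\vartheta)=\max\{\mathbb E[\xi]:\ \xi\in\mathcal K,\ \mathrm{Var}(\xi)\le\vartheta\},\tag{4.2}$$
*and $U_0(\vartheta)$ is attained by a strategy with prior-independent mean. Consequently $V_0(\lambda)=\min_\vartheta[\lambda\vartheta-U_0(\vartheta)]$, the minimum being over feasible $\vartheta$.*

**Proof.** (i) The gradient of $F_\lambda$ at $\xi^\lambda$ is
$$\eta=2\lambda(\xi^\lambda-c),\qquad c=\mathbb E[\xi^\lambda]+\frac1{2\lambda},\tag{4.3}$$
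and $\xi^\lambda$ minimizes $\mathbb E[\eta\xi]$ over $\mathcal K$. Let $\mathbb P^\lambda$ be the prior of Proposition 3.2. By convexity, for all $\alpha$,
$$J(\alpha,\mathbb P^\lambda)=F_\lambda(\tilde X^\alpha)\ge F_\lambda(\xi^\lambda)+\mathbb E[\eta(\tilde X^\alpha-\xi^\lambda)]\ge F_\lambda(\xi^\lambda).$$
Let $\alpha^\lambda$ be the strategy that Proposition 3.1 associates with $\xi^\lambda$. By (3.7), for all $\mathbb P$,
$$J(\alpha^\lambda,\mathbb P)\le\lambda\mathcal R(\alpha^\lambda)-\mathcal E(\alpha^\lambda)\le F_\lambda(\xi^\lambda).$$
The two displays prove (i).

(ii) The feasible set in (4.2) is weakly compact by (4.1), so the maximum is attained when this set is nonempty. By (3.7), a maximizer yields a feasible strategy with the same mean under all priors.

Conversely, let $\mathcal R(\alpha)\le\vartheta$, and take $\xi$ from Theorem 3.1. The loss $\varphi(x)=-x$ gives $\mathbb E[\xi]\ge\mathcal E(\alpha)$. Since $\mathcal P$ is convex, the pairs $(u,v)=(\mathbb E_{\mathbb P}[X_T^\alpha],\mathbb E_{\mathbb P}[(X_T^\alpha)^2])$ form a bounded convex set. The min-max theorem for $v-2cu+c^2$ on its closure gives the variance envelope identity of [25],
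$$\mathcal R(\alpha)=\inf_{c}\mathcal L_\alpha\big((\cdot-c)^2\big).$$
Hence $\mathrm{Var}(\xi)=\inf_c\mathbb E[(\xi-c)^2]\le\mathcal R(\alpha)\le\vartheta$, which proves (4.2). The last assertion follows from (i) and (4.2). $\square$

**Remark 4.1.** Under **(TC)**, the market data $(b,\Gamma,A)$ affect the dynamic frontier only through the function $g$ of one variable. In general we do not have a closed form for (4.2), but we do for cones.

Let $A$ be a cone with $g(1)<\infty$, and put $R=g(1)^{-2}$. Then $m\le\sqrt R\,z$ on $G$. For $Z=\exp(-\sqrt R\beta_T-RT/2)$, formula (3.10) gives $\mathbb E[Z\xi]\le x_0$, whence
$$\mathbb E[\xi]-x_0\le\mathbb E[(1-Z)\xi]\le\sqrt{(e^{RT}-1)\mathrm{Var}(\xi)}.$$
For $c\ge x_0$, the control $z_t=\sqrt R(c-\xi_t)$, $m_t=\sqrt Rz_t$ yields $\xi=c-(c-x_0)e^{-RT}Z$, for which equality holds. By Example 2,
$$U_0(\vartheta)=x_0+\sqrt{\vartheta\,(e^{RT}-1)}\qquad\text{for every compact }\Gamma.$$
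For $A=\mathbb R^d$ we have $R=\min_{\Sigma\in\Gamma}b^\top\Sigma^{-1}b$. This is the frontier of [12], which in our setting needs no concavity assumption.

## 5 Necessity of the tangency condition

We now show that a failure of **(TC)** is already visible on short horizons.

**Theorem 5.1.** *Fix $b$, $\Gamma$, $A$ and $x_0$.*

*(i) The conclusion of Theorem 3.1 holds for all $T>0$ if and only if* **(TC)** *holds. If* **(TC)** *fails, then for all small $T$ there are a convex quadratic loss $\varphi$ and a strategy $\alpha$ such that $\mathcal L_\alpha(\varphi)<\mathcal L_{\alpha'}(\varphi)$ for every strategy $\alpha'$ with prior-independent mean.*

*(ii) Suppose $0\in A$. Then $V_0(\lambda)=\bar V_0(\lambda)$ for all $\lambda,T>0$ if and only if $H_-=H_+$ on $(-\infty,0)$.*

**Proof.** We first derive two estimates. Fix $p$, and let $\varphi_p(x)=(x-x_0)^2+p(x-x_0)$. Let $\alpha^p_t$ be the minimizer of $p\,a^\top b+a^\top\Sigma_ta$ over $A$. It is a bounded continuous function of $\Sigma_t$, and the minimum is at most $H_-(p)$. The drift part of the wealth is $O(T)$ and its martingale part is $O(\sqrt T)$ in $L^2$, uniformly over priors. Hence, for $T\le1$ and a constant $C$ independent of $T$,
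$$\mathcal L_{\alpha^p}(\varphi_p)\le TH_-(p)+CT^{3/2}.\tag{5.1}$$

Next let $\alpha$ be arbitrary. Let $\mathbb P^\Sigma$ be the prior with constant covariance $\Sigma$, and put $m_\Sigma=(\mathbb E_{\mathbb P^\Sigma}[X_T^\alpha]-x_0)/T$. The $L^2$ norm of the drift part of $X_T^\alpha$ is at most $\sqrt{\bar RT}$ times that of its martingale part. For $\bar RT<1$, set $\delta_T=(1-\sqrt{\bar RT})^2$. The triangle inequality and Jensen's inequality give
$$\mathrm{Var}_{\mathbb P^\Sigma}(X_T^\alpha)\ge\delta_T\,\mathbb E_{\mathbb P^\Sigma}\int_0^T\alpha_t^\top\Sigma\alpha_t\,dt\ge\delta_T\,T\,g_\Sigma(m_\Sigma)^2.\tag{5.2}$$

(i) Sufficiency is Theorem 3.1. Suppose $H_-(p)<H_+(p)$. If $\alpha'$ has prior-independent mean, all its $m_\Sigma$ equal one number $m$. By (5.2),
$$\mathcal L_{\alpha'}(\varphi_p)\ge T\big[\delta_Tg(m)^2+pm\big]\ge T\delta_TH_+(p/\delta_T).$$
Since $\delta_T\to1$ as $T\to0$ and $H_+$ is continuous, this exceeds the right side of (5.1) for small $T$.

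(ii) Suppose $H_-(p)<H_+(p)$ for some $p<0$, and take $\lambda=-1/p$. By (5.1),
$$V_0(\lambda)+x_0\le\lambda\big[TH_-(p)+CT^{3/2}\big].$$
For any $\alpha$, put $m=\max(0,\inf_\Sigma m_\Sigma)$. Since $0\in A$, each $g_\Sigma$ vanishes at $0$ and is nondecreasing on $[0,\infty)$. So (5.2) gives $\mathcal R(\alpha)\ge\delta_TTg(m)^2$, while $\mathcal E(\alpha)\le x_0+Tm$. It follows that
$$\bar V_0(\lambda)+x_0\ge\lambda T\delta_TH_+(p/\delta_T),$$
and $V_0(\lambda)<\bar V_0(\lambda)$ for small $T$.

Conversely, suppose $H_-=H_+$ on $(-\infty,0)$. Both functions vanish at $0$. By the last assertion of Proposition 3.2, the proof of Theorem 4.1(i) applies as soon as $\eta\le0$ in (4.3).

Comparison with the zero control gives $\mathbb E[\xi^\lambda]\ge x_0$, so $c>x_0$. The first-order condition shows that $\xi^\lambda$ is the projection of the constant $c$ onto $\mathcal K$. Switching its control to $(0,0)$ when the state first reaches $c$ does not increase $\mathbb E[(\xi-c)^2]$, and gives a terminal value at most $c$. By uniqueness of the projection, $\xi^\lambda\le c$, that is, $\eta\le0$. $\square$

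**Remark 5.1.** In Example 3, the two robust problems have different values for $8<1/\lambda<14$ and small $T$. By Examples 1 and 2, such a gap requires both a nonconvex ambiguity set and a constraint set that is not a cone.

## 6 Robust efficiency vs feedback strategies

The strategies of Section 3 depend on the past through a probability measure. One may ask whether current wealth would suffice, as it does in [12]. Call $\alpha$ a *feedback strategy* if there is a Borel function $a:[0,T]\times\mathbb R\to A$ with $\alpha_t=a(t,X_t^\alpha)$, $dt\otimes\mathbb P$-a.e., for every prior $\mathbb P$.

We use two classical facts about one-dimensional processes with bounded coefficients and a diffusion coefficient bounded away from zero.

- **(F1)** A stochastic differential equation with such Borel coefficients, depending on time and state, has a weak solution that is unique in law ([24], Exercise 7.3.3, with Girsanov's theorem for the drift).
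- **(F2)** For such an Itô process, $(t,X_t)$ spends zero time in any Lebesgue-null subset of $[0,T]\times\mathbb R$ (Krylov's estimate, [14], Chapter 2).

**Theorem 6.1.** *Let $d=1$, $b>0$, $\Gamma=[\underline\sigma^2,\bar\sigma^2]$ and $A=[a_1,a_2]$, where $0<\underline\sigma<\bar\sigma$ and $0<a_1<a_2$. For all $\lambda,T>0$, the Lagrangian $\lambda\mathcal R-\mathcal E$ has a minimizer, and no minimizer is a feedback strategy.*

**Proof.** Existence follows from Example 1 and Theorem 4.1. Suppose that a minimizer $\alpha$ has a feedback function $a$, and write $X=X^\alpha$.

*Step 1: consequences of optimality.* Let $\bar{\mathbb P}$ be the prior with constant volatility $\bar\sigma$. Under it, $X$ is the state (3.1) for $\beta=B/\bar\sigma$ and the control $(b\alpha,\bar\sigma\alpha)$. By Theorem 4.1,
$$\min_{\mathcal K}F_\lambda\le J(\alpha,\bar{\mathbb P})\le\lambda\mathcal R(\alpha)-\mathcal E(\alpha)=\min_{\mathcal K}F_\lambda.$$
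Therefore $X_T$ minimizes $F_\lambda$ over $\mathcal K$, and
$$\mathcal E(\alpha)=\mathbb E_{\bar{\mathbb P}}[X_T].\tag{6.1}$$
Let $c=\mathbb E_{\bar{\mathbb P}}[X_T]+1/(2\lambda)$ and $p_t=\mathbb E_{\bar{\mathbb P}}[X_T-c\,|\,\mathcal F_t]$, with $dp_t=q_td\beta_t$. Proposition 3.2(i) gives, almost everywhere,
$$q_t\ge0,\qquad\alpha_t\in\arg\min_{u\in A}\ u\,(bp_t+\bar\sigma q_t).\tag{6.2}$$
The drift of $X$ is positive, so $p_t\ge X_t-c$. Thus $\alpha_t=a_1$ on $\{X_t>c\}$, $dt\otimes\bar{\mathbb P}$-a.e.

*Step 2: the feedback above $c$.* Put $t_1=T/2$. Let $Y$ be an $\mathcal F_{t_1}$-measurable version of $X_{t_1}$ under $\bar{\mathbb P}$, and let
$$D=\{Y>c+a_1\bar\sigma\sqrt T\}.$$
The martingale part of $X_{t_1}$ is a Brownian motion evaluated at a time in $[a_1^2\bar\sigma^2t_1,a_2^2\bar\sigma^2t_1]$. With positive probability this Brownian motion stays above any given level on that interval, so $\bar{\mathbb P}(D)>0$. On $D$, define
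$$\tau=T\wedge\inf\{t\ge t_1:\ Y+a_1(b(t-t_1)+B_t-B_{t_1})=c\}.$$
By Step 1, under $\bar{\mathbb P}$ and on $D$, the process $X$ is a Brownian motion with drift during $[t_1,\tau]$. Its transition density, killed at $c$, is positive on $(c,\infty)$. Hence $a=a_1$ Lebesgue-a.e. on $(t_1,T)\times(c,\infty)$. By **(F2)**, $\alpha_t=a_1$ a.e. on $\{t>t_1,\ X_t>c\}$ under every prior.

*Step 3: returning to $c$ raises the mean.* Using **(F1)**, define
$$\psi(s)=b\,\mathbb E\int_s^T\big(a(t,X_t^{s})-a_1\big)dt\ \ge0,$$
where $X^s$ solves $dX^s_t=a(t,X^s_t)(b\,dt+\bar\sigma dW_t)$ with $X_s^s=c$. We claim that $\psi(s)>0$ for $s<T$.

If $\psi(s)=0$, then $X^s$ is a Brownian motion with drift, so $a=a_1$ Lebesgue-a.e. on $(s,T)\times\mathbb R$. By **(F2)**, $\alpha=a_1$ after time $s$ under $\bar{\mathbb P}$. For $t>s$ we then have $p_t=X_t+a_1b(T-t)-c$ and $q_t=a_1\bar\sigma$, and $X_t$ is unbounded below. So $bp_t+\bar\sigma q_t<0$ with positive probability, and (6.2) forces $\alpha_t=a_2$ there. This contradiction proves the claim.

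*Step 4: a prior with a lower mean.* Let $\mathbb P$ have volatility $\underline\sigma$ on $D$ during $(t_1,\tau]$, and $\bar\sigma$ otherwise. It agrees with $\bar{\mathbb P}$ on $\mathcal F_{t_1}$. By **(F1)**, the contribution of $D^c$ to the mean of $X_T$ is the same under both priors.

On $D$, Step 2 and **(F1)** show that, under either prior, the conditional mean of $X_T$ given $\mathcal F_{t_1}$ is that of $Y+a_1b(T-t_1)+\psi(\tau)$. When the volatility before $\tau$ is $\sigma$ and $Y-c=y$, the density of $\tau-t_1$ on $(0,T-t_1)$ is
$$\rho_\sigma(r,y)=\frac{y}{a_1\sigma\sqrt{2\pi r^3}}\exp\Big(-\frac{(y+a_1br)^2}{2a_1^2\sigma^2r}\Big).$$
For $y>a_1\bar\sigma\sqrt T$ we have $(y+a_1br)^2>a_1^2\bar\sigma^2r$, so this density is strictly increasing in $\sigma\in(0,\bar\sigma]$. Since $\psi(T)=0$,
$$\mathbb E_{\bar{\mathbb P}}[X_T]-\mathbb E_{\mathbb P}[X_T]=\mathbb E_{\bar{\mathbb P}}\Big[1_D\int_0^{T-t_1}\psi(t_1+r)\,(\rho_{\bar\sigma}-\rho_{\underline\sigma})(r,Y-c)\,dr\Big]>0.$$
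This contradicts (6.1). $\square$

**Remark 6.1** (Financial interpretation). A feedback investor who is ahead of the target $c$ holds the smallest position, and increases it only after losses. A calm market prevents these losses and so lowers her expected gain. In (3.4), the artificial shocks keep sending part of the fictitious population below the target in calm markets too, which preserves the mean.

## Appendix A: Medial limits

A *medial limit* is a positive linear functional $\ell$ on bounded real sequences, with $\liminf\le\ell\le\limsup$, that has the following property. For every uniformly bounded sequence $(f_n)$ of universally measurable functions on a measurable space, $\ell(f_n)$ is universally measurable, and
$$\int\ell(f_n)\,dQ=\ell\Big(\int f_n\,dQ\Big)$$
for every finite measure $Q$. Mokobodzki proved that medial limits exist under the continuum hypothesis; see [18], and [1] for this formulation. The next lemma is a standard type of consequence, which we prove for completeness.

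**Lemma A.1.** *Let $(f_n)$ be universally measurable $\mathbb R^d$-valued functions. There is a universally measurable $f$ with the following property. For every finite measure $Q$ such that $(f_n)$ is bounded in $L^2(Q)$, and every $n_0$, the function $f$ lies in the closed convex hull of $\{f_n:n\ge n_0\}$ in $L^2(Q)$.*

**Proof.** Let $f_n^{(j)}$ be $f_n$ with coordinates truncated at $\pm2^j$, and put $f^{(j)}=\ell(f_n^{(j)})$. Set $f=\lim_jf^{(j)}$ where this limit exists, and $f=0$ elsewhere.

Fix $Q$ with $C=\sup_n\|f_n\|_2<\infty$. Both $\|f_n-f_n^{(j)}\|_1$ and $\|f_n^{(j+1)}-f_n^{(j)}\|_1$ are at most $C^22^{-j}$. Hence $\|f^{(j+1)}-f^{(j)}\|_1\le C^22^{-j}$, and $f^{(j)}\to f$ both $Q$-a.e. and in $L^1(Q)$. For bounded measurable $h$, it follows that
$$\int h^\top f\,dQ=\ell\Big(\int h^\top f_n\,dQ\Big).$$
Thus $\|f\|_2\le C$, and the identity extends to all $h\in L^2(Q)$. As $\ell\le\limsup$, no $h$ strictly separates $f$ from $\{f_n:n\ge n_0\}$. $\square$

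**Remark A.1.** We recall the aggregation argument of [20]. For a bounded predictable process $a$, extended by zero to negative times, the averages $n\int_{t-1/n}^ta_s\,ds$ have finite variation. Their integrals against $B$ over $[t_k,t_{k+1}]$ are therefore defined pathwise, by integration by parts. Under every prior, these integrals converge in $L^2$ to $\int_{t_k}^{t_{k+1}}a_t^\top dB_t$. Lemma A.1 on $(\Omega,\mathcal F_{t_{k+1}})$ then gives a version of this integral common to all priors.
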